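\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\hc}{\hat{c}}
\newcommand{\tc}{\tilde{c}}

\begin{document}
\title{Symmetric weighted congestion games with bounded coefficients and unbounded weights: a quasi-polynomial approximation algorithm and PLS-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weighted congestion games in which $N$ players of weight at least $1$ share one strategy set. The $E$ resources have polynomial latency functions of degree at most $d$, whose nonzero coefficients lie in $[1,A]$. The runtime bounds of \citet{Ren} for these games grow polynomially with the largest weight. We remove this dependence at a quasi-polynomial price. Given a best response oracle, our algorithm finds a $\frac{\rho_d}{1-\epsilon}$-approximate pure Nash equilibrium in $Z^{O(d^3\epsilon^{-1}\log Z)}$ iterations, where $Z=2dNEA/\epsilon$, $\rho_1=1$, $\rho_2=\frac43$ and $\rho_d\le d$. On layered single-commodity networks whose links all have latency $c_e(x)=x$, it gives a fully polynomial approximation scheme. Without the layering no such scheme exists unless $\mathrm{PLS}\subseteq\mathrm{FP}$: on acyclic single-commodity networks with $c_e(x)=x$, we prove that it is PLS-complete to find an exact pure Nash equilibrium, or even a $(1+E^{-\nu})$-approximate one for any fixed $\nu>0$.
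\end{abstract}

\tableofcontents

\section{Introduction}

In a \emph{weighted congestion game}, every player selects a set of resources, and each resource slows down with the total weight of its users. Pure Nash equilibria exist for affine latency functions, but can fail to exist for more general ones (\citet{FKS}). Finding one is \emph{PLS-complete} (\citet{JPY}) even for unit weights (\citet{FPT}). One therefore looks for restrictions under which good \emph{approximate} equilibria can be found quickly.

For polynomial latency functions of degree at most $d$, \citet{Ren} work with three restrictions:
\begin{itemize}
\item[(i)] all weights lie in $[1,W]$ for a small $W$;
\item[(ii)] the positive coefficients of the latency functions differ by a small factor $A$;
\item[(iii)] all players have the same strategy set.
\end{itemize}
They show that best response dynamics are fast when (i) is combined with either of the other two. With $N$ players, $E$ resources and accuracy $\epsilon$, their refined dynamic takes $O(N(1+W)^{d+1}/\epsilon)$ iterations under (i) and (iii), and $O(dEA(NW)^{d+1}/\epsilon)$ iterations under (i) and (ii), up to logarithmic factors. Both bounds are exponential in the encoding length of the weights.

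We ask about the remaining pair. \emph{Do (ii) and (iii) together make the size of the weights irrelevant?} This case contains a basic routing model, in which users of very different sizes travel between the same two nodes of a network of identical links. We show that the answer is yes if quasi-polynomial time is allowed. If the time must be polynomial in the input size and $1/\epsilon$, the answer is no already for $d=A=1$, unless $\mathrm{PLS}\subseteq\mathrm{FP}$.

\subsection{Our contribution}

Our algorithm applies to games with a common strategy set, a best response oracle, weights at least $1$, and polynomial latency functions of degree at most $d$ with nonzero coefficients in $[1,A]$. It computes a $\frac{\rho_d}{1-\epsilon}$-approximate pure Nash equilibrium within
\[
Z^{O(d^3\epsilon^{-1}\log Z)}\ \text{ iterations},\qquad Z:=2dNEA/\epsilon,
\]
whatever the weights are, see Theorem~\ref{th:general}. Here $\rho_d\le d$ is the ratio of the approximate potential function of \citet{CF}, with $\rho_1=1$ and $\rho_2=\frac43$. For affine latency functions and polynomially bounded $A$, this is a quasi-polynomial time approximation scheme.

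When $c_e(x)=a_ex^d$ and the strategy lengths $\sum_{e\in s}a_e$ take at most $\lambda$ values, $Z^{O(d^2\lambda)}$ iterations suffice, see Theorem~\ref{th:particular}. In particular, there is a fully polynomial time approximation scheme (FPTAS) for layered single-commodity networks with $c_e(x)=x$.

We then show that the FPTAS does not extend to all networks unless $\mathrm{PLS}\subseteq\mathrm{FP}$. On acyclic single-commodity networks with $c_e(x)=x$, finding an exact pure Nash equilibrium is PLS-complete, and so is finding a $(1+E^{-\nu})$-approximate one for any fixed $\nu>0$. See Theorem~\ref{th:hard}.

With unbounded weights, a move may remove only an exponentially small fraction of the potential. Our analysis counts the \emph{values} of a rounded potential instead. A heavy player can imitate a much lighter one and hardly notices the load she meets. Hence stable players interact noticeably only in a few ranges of weights, and few potential values can occur.

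\subsection{Related work}

\citet{CS} proved fast convergence of approximate best response dynamics in symmetric unweighted games with bounded jumps. The idea of comparing two players by letting one imitate the other is theirs, and \citet{Ren} carried it over to bounded weights.

For arbitrary weights, strategy sets and nonnegative coefficients, \citet{CFGS} compute equilibria of ratio $\frac{3+\sqrt5}{2}+\epsilon$ for $d=1$ in polynomial time, and \citet{GNS} reach $d^{d+o(d)}$ for every fixed $d$. Like them, we fix players in phases. The ratio $\rho_d$ comes from the existence result of \citet{CF}, which sharpens one of \citet{HKS}. We know of no earlier subexponential algorithm that approaches $\rho_d$ under (ii) and (iii), even for $d=A=1$.

Single-commodity networks with $c_e(x)=x$, and layered ones in particular, were studied by \citet{FKS}, who gave a pseudo-polynomial algorithm for exact equilibria. \citet{PS} reported experimental evidence that this algorithm runs in polynomial time on single-commodity networks with $c_e(x)=x$. By Theorem~\ref{th:hard}, this fails in the worst case unless $\mathrm{PLS}\subseteq\mathrm{FP}$.

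The closest hardness results are due to \citet{NMC}. They proved that exact equilibria are PLS-complete to find on single-commodity series-parallel networks with exponentially different slopes, and on multi-commodity networks with $c_e(x)=x$. Theorem~\ref{th:hard} has a single commodity and identical links at once, and it tolerates an inverse polynomial error. The inapproximability theorem of \citet{SV} covers much larger ratios, but uses general nondecreasing latency functions.

Our reduction borrows three devices. Circuits are evaluated with geometrically decreasing weights, as in \citet{SY}. Paths cross in a triangular grid, as in \citet{ARV}. Players are forced onto their intended paths in order of weight, as in \citet{NMC}.

\subsection{Outline of the paper}

Section~\ref{sec:model} fixes the model and the potential function. Section~\ref{sec:alg} presents and analyzes the algorithm, and Section~\ref{sec:hard} gives the hardness result. Section~\ref{sec:summary} concludes. The longer proofs are in the appendix.

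\section{Model and Preliminaries}\label{sec:model}

\subsection{Symmetric weighted congestion games}

A game $\Gamma$ has players $1,\dots,N$ with rational weights $w_1\ge\dots\ge w_N\ge1$, encoded in binary, and $E$ resources $e$ with latency functions $c_e$. A strategy is a nonempty set of resources. In a profile $S=(s_u)_u$, the \emph{load} $x_e$ is the total weight of the players using $e$. Player $u$ has \emph{latency} $\sum_{e\in s_u}c_e(x_e)$ and \emph{cost} $c_u(S)=w_u\sum_{e\in s_u}c_e(x_e)$. The profile is a \emph{$\rho$-approximate pure Nash equilibrium} if $c_u(S)\le\rho\cdot c_u(s,S_{-u})$ for every player $u$ and each of her strategies $s$.

We put no upper bound on the weights, and impose the following two conditions.

\begin{condition}\label{con:sym}
All players have the same strategy set $\Sigma$. Given nonnegative prices on the resources, a cheapest strategy can be found in polynomial time.
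\end{condition}

\begin{condition}\label{con:lat}
Each $c_e(x)=\sum_{k=0}^da_{e,k}x^k$ is a nonzero polynomial with $a_{e,k}\in\{0\}\cup[1,A]$, where $d\ge1$.
\end{condition}

Condition~\ref{con:lat} is restriction (ii) after dividing all latency functions by the smallest positive coefficient. Condition~\ref{con:sym} holds in \emph{single-commodity networks}, where $\Sigma$ consists of the paths from an origin to a destination in a directed graph. Such a network is \emph{layered} if all these paths have the same number of links.

We write $\deg s=\max_{e\in s}\deg c_e$. A player of weight $w\ge1$ always has latency at least $w^{\deg s}$ on $s$.

\subsection{An approximate potential function}

We use the potential function of \citet{CF} through its increments. For $y\ge0$ and $w>0$ put
\begin{equation}\label{eq:h}
h^{(k)}(y,w):=\frac{(y+w)^{k+1}-y^{k+1}+kw^{k+1}}{(k+1)w}=w^k+\sum_{t=1}^k\binom kt\frac{y^tw^{k-t}}{k+1-t},
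\end{equation}
and let
\[
h_e:=\sum_{k=0}^da_{e,k}h^{(k)},\qquad \rho_d:=\max_{1\le k\le d}\ \sup_{y\ge0}\frac{(1+y)^k}{h^{(k)}(y,1)}.
\]
Then $\rho_1=1$ and $\rho_2=\frac43$, and comparing coefficients gives $\rho_d\le d$. Both $h_e(y,w)$ and $h_e(y,w)-h_e(0,w)$ are nondecreasing in $y$ and $w$. Lemma~\ref{le:h} lists the other properties that we need.

\begin{lemma}\label{le:h}
The following hold for every resource $e$.
\begin{itemize}
\item[a.] $h_e(0,w)=c_e(w)$ and $h_e(y,w)\le c_e(y+w)\le\rho_d\cdot h_e(y,w)$.
\item[b.] Let players join $e$ one by one on top of a fixed load, and let $y_u$ be the load that $u$ finds. Then $\sum_uw_uh_e(y_u,w_u)$ does not depend on their order.
\item[c.] If $\deg c_e\le k$ and $w\ge w'>0$, then
\[
h_e(y,w)\le(w/w')^kh_e(y,w')\quad\text{and}\quad h_e(y,w)-h_e(0,w)\le(w/w')^{k-1}h_e(y,w').
\]
\item[d.] $h_e(y+Nw,w)\le d(N+1)^dh_e(y,w)$.
\end{itemize}
\end{lemma}

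\begin{proof}
Part a follows from \eqref{eq:h} and homogeneity. In part b, the terms $(y+w)^{k+1}-y^{k+1}$ telescope. The left-hand sides in part c are polynomials in $w$ with nonnegative coefficients and degrees at most $k$ and $k-1$; the second one vanishes if $k=0$. Part d follows from part a and $c_e(y+(N+1)w)\le(N+1)^dc_e(y+w)$.
\end{proof}

Given $\epsilon\in(0,1)$, we fix the parameters
\[
\eta=\frac1{\lceil9/\epsilon\rceil},\qquad\theta=\frac{1+2\eta}{1-\eta},\qquad\delta=\frac{\eta}{3NE},\qquad B=(d+1)EA\Big(\frac{3dN}\eta\Big)^d.
\]
Let $J$ be the least integer with $K:=(1+\eta)^J\ge2B/\eta$, and let $R:=8d(N+1)^{d+1}K/\delta$. Then
\begin{equation}\label{eq:par}
\theta\le2,\qquad\theta^3\le\frac1{1-\epsilon},\qquad K\le R=Z^{O(d)},\qquad J=O(d\epsilon^{-1}\log Z).
\end{equation}

Lemma~\ref{le:small} says that players of weight at most $w$ cannot noticeably change a latency that is already large compared with $w^{\deg s}$.

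\begin{lemma}\label{le:small}
Let $\deg s\le k\le d$, $w\ge1$ and $y_e\ge0$ for all $e$. If $U:=\sum_{e\in s}c_e(y_e+Nw)\ge Kw^k/2$, then $U\le\theta\sum_{e\in s}c_e(y_e)$.
\end{lemma}

\begin{proof}
If $Nw\le\frac{\eta}{2d}y_e$, then $c_e(y_e+Nw)\le(1+\eta)c_e(y_e)$. Otherwise $y_e+Nw\le3dNw/\eta$, and so $c_e(y_e+Nw)\le Bw^k/E$. Hence $U\le(1+\eta)\sum_{e\in s}c_e(y_e)+Bw^k$. Finally, $Bw^k\le\eta U$.
\end{proof}

\section{Computing $\frac{\rho_d}{1-\epsilon}$-approximate pure Nash equilibria for arbitrary weights}\label{sec:alg}

Throughout this section, $\Gamma$ fulfills Conditions~\ref{con:sym}--\ref{con:lat}.

\subsection{The algorithm}

The algorithm works in \emph{rounds}. Each round runs a dynamic on the players who have not yet been placed, and then places at least one of them permanently. During the dynamic, a player may withdraw to an artificial option $\bot$, which uses no resource.

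Consider a round that begins with players $1,\dots,p-1$ placed, and let $z_e$ be their load on $e$. The \emph{base latency} of a player $u\ge p$ on $s\in\Sigma$ is $b_u(s):=\sum_{e\in s}h_e(z_e,w_u)$. Let $k$ be the largest number in $\{0,\dots,d\}$ with $b_p(s)\ge w_p^k$ for all $s\in\Sigma$. Then
\begin{equation}\label{eq:base}
b_u(s)\ge w_u^k\qquad\forall u\ge p\ \ \forall s\in\Sigma.
\end{equation}
For $\deg s\le k$ this follows from Lemma~\ref{le:h}c, and otherwise from $b_u(s)\ge w_u^{\deg s}$.

We call $u$ \emph{heavy} if $w_u>K$. Put $k_u:=k$ for heavy players and $k_u:=d$ for the others. The \emph{unit} $\kappa_u$ of $u$ is the integer power of two in $(\frac\delta2w_u^{k+1},\delta w_u^{k+1}]$. We write $\lceil\cdot\rceil_u$ and $\lfloor\cdot\rfloor_u$ for rounding up and down to multiples of $\kappa_u$, and define
\[
g_u(j):=\big\lceil(1+\eta)^jw_u^{k+1}\big\rceil_u\quad(j=0,1,\dots),\qquad\omega_u:=\big\lceil Kw_u^{k_u+1}\big\rceil_u.
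\]
As $\delta\le\eta$, the function $g_u$ is strictly increasing. The \emph{index} $j_u(s)$ is the least integer $j\ge0$ with $b_u(s)\le(1+\eta)^jw_u^k$. A heavy player has $\omega_u=g_u(J)$, and we give her the index $j_u(\bot):=J$.

A \emph{state} $S$ assigns some $s_u\in\Sigma\cup\{\bot\}$ to each $u\ge p$. We abbreviate $j_u(s_u)$ to $j_u$. Let $y_{e,u}$ be the total weight of the players $v$ with $p\le v<u$ and $e\in s_v$. The \emph{interaction term} of $u$ on $e\in s_u$ is
\[
I_{e,u}(S):=w_u\big[h_e(z_e+y_{e,u},w_u)-h_e(z_e,w_u)\big],
\]
and $I_{e,u}(S):=0$ if $u$ does not use $e$.

\begin{definition}[Rounded potential]
The rounded potential of a state is $\Phi(S):=\sum_{u\ge p}\varphi_u(S)$, where
\[
\varphi_u(S):=\begin{cases}g_u(j_u)+\sum_{e\in s_u}\lfloor I_{e,u}(S)\rfloor_u&\text{if }s_u\in\Sigma,\\ \omega_u&\text{if }s_u=\bot.\end{cases}
\]
The state is \emph{admissible} if $\varphi_u(S)\le\omega_u$ for all $u\ge p$.
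\end{definition}

In an admissible state, every heavy player has $j_u\le J$. If $s_u\ne\bot$, this gives $b_u(s_u)\le Kw_u^k<w_u^{k+1}$. Hence, for heavy and other players alike,
\begin{equation}\label{eq:deg}
\deg s_u\le k_u\qquad\text{whenever $S$ is admissible and }s_u\ne\bot.
\end{equation}

Let $X_{e,u}$ be the load on $e$ of all players other than $u$, including the placed ones. The \emph{surrogate cost} of $u$ is
\[
\hc_u(s):=w_u\sum_{e\in s}h_e(X_{e,u},w_u)\quad(s\in\Sigma),\qquad\hc_u(\bot):=Kw_u^{k_u+1}.
\]
The \emph{candidates} of $u$ are $\bot$, the strategies used in $S$, and one minimizer of $\hc_u$ over $\Sigma$. A move of $u$ to a candidate is \emph{useful} if it lowers $\Phi$ by at least $\kappa_u/2$. Algorithm~\ref{alg} always gives priority to the heaviest player with a useful move.

\begin{algorithm}[!ht]
\caption{A rounded dynamic with imitation}\label{alg}
\begin{algorithmic}[1]
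\REQUIRE A game $\Gamma$ fulfilling Conditions~\ref{con:sym}--\ref{con:lat}, and $\epsilon\in(0,1)$
\ENSURE A $\frac{\rho_d}{1-\epsilon}$-approximate pure Nash equilibrium
\STATE put $p=1$
\WHILE{$p\le N$}
\STATE compute $z$ and $k$, and put $s_u=\bot$ for all $u\ge p$
\WHILE{some player has a useful move}
\STATE let the first such player make a useful move
\STATE as long as some $u$ has $\varphi_u(S)>\omega_u$, move her to $\bot$
\ENDWHILE
\STATE let $q$ be the first player on $\bot$, or $q=N+1$ if there is none
\IF{$q>p$}
\STATE place players $p,\dots,q-1$ on their current strategies, and put $p=q$
\ELSE
\STATE place player $p$ on a minimizer of $b_p$, and put $p=p+1$
\ENDIF
\ENDWHILE
\RETURN the profile formed by the placements
\end{algorithmic}
\end{algorithm}

An \emph{iteration} is one pass through lines 5--6. It takes time polynomial in the input size, $d$ and $1/\epsilon$. A withdrawal in line~6 lowers $\varphi_u$ and raises no other $\varphi_v$. So $\Phi$ never increases within a round, and the state is admissible whenever line~4 is reached.

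We will use the following consequence of Lemma~\ref{le:h}b twice. When $u$ moves from $\bot$ to a strategy containing $e$, the terms $I_{e,v}$ with $v<u$ stay the same, and
\begin{equation}\label{eq:insert}
\sum_{v\ge u}I_{e,v}\quad\text{increases by}\quad w_u\big[h_e(X_{e,u},w_u)-h_e(z_e,w_u)\big].
\end{equation}

\subsection{Approximation ratio of Algorithm~\ref{alg}}

Lemma~\ref{le:end} shows that the rounding loses only a factor $\theta$, and that a player stays on $\bot$ only if all strategies are very slow for her. Its proof is in Appendix~\ref{app:end}.

\begin{lemma}\label{le:end}
When a round reaches line~8, we have $\hc_u(s_u)\le\theta\cdot\hc_u(s)$ for all $u\ge p$ and all $s\in\Sigma\cup\{\bot\}$. If $q\le N$ and $y_e$ denotes the load of players $1,\dots,q-1$, then moreover
\begin{equation}\label{eq:slow}
\sum_{e\in s}c_e(y_e+Nw_q)\ge Kw_q^{k_q}/2\qquad\forall s\in\Sigma.
\end{equation}
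\end{lemma}

Together with Lemma~\ref{le:small}, this protects the placed players from everything that happens later. Lemma~\ref{le:placed} makes this precise, and is proved in Appendix~\ref{app:placed}.

\begin{lemma}\label{le:placed}
Let $u$ be placed in some round, and let $S^*$ be any profile of $\Gamma$ that agrees with all placements made up to the end of that round. Then $c_u(S^*)\le\frac{\rho_d}{1-\epsilon}\cdot c_u(s,S^*_{-u})$ for all $s\in\Sigma$.
\end{lemma}

\subsection{Runtime analysis of Algorithm~\ref{alg}}

The runtime rests on Lemma~\ref{le:copy}, which is proved in Appendix~\ref{app:copy}. It says that a stable player has an index no larger than that of a much lighter heavy player. If the two indices are equal, then all her rounded interaction terms are exactly zero.

\begin{lemma}\label{le:copy}
Let $S$ be admissible, and let $u,v\ge p$ be heavy players with $w_u\ge Rw_v$. If $u$ has no useful move, then $\varphi_u(S)\le g_u(j_v)$. In particular $j_u\le j_v$, and $j_u=j_v$ implies $\varphi_u(S)=g_u(j_u)$.
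\end{lemma}

We can now count the values of $\Phi$.

\begin{lemma}\label{le:count}
Suppose that, in the admissible states of a round, the indices of the heavy players lie in a fixed set of $M\ge1$ numbers. Then the round has $Z^{O(d^2M)}$ iterations.
\end{lemma}

\begin{proof}
Put $Q:=4NR^{3d+3}/\delta+1=Z^{O(d^2)}$. In an admissible state, $\varphi_u\le\omega_u\le2K^{d+1}w_u^{k+1}$. Hence
\begin{equation}\label{eq:Q}
0\le\varphi_u\le(Q-1)\kappa_v/N\qquad\text{whenever }w_u\le R^2w_v.
\end{equation}

Fix a player $i$, and consider the states in which $i$ is selected in line~5. They are admissible, and none of the players $p,\dots,i-1$ has a useful move. We bound the number of values that $\Phi_{<i}:=\sum_{p\le u<i}\varphi_u$ takes on these states.

For each index $j$ held by a heavy player among $p,\dots,i-1$, let $f_j$ and $l_j$ be the first and the last such player. The list of triples $(j,f_j,l_j)$ is the \emph{outline} of the state. There are at most $(N^2+1)^M$ outlines; fix one. Call $u\in\{p,\dots,i-1\}$ a \emph{boundary player} if she is not heavy, or if $w_u$ is within a factor $R$ of the weight of some $f_j$ or $l_j$.

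Suppose that $u\in\{p,\dots,i-1\}$ is not a boundary player. Then $f_j<u<l_j$ holds for at least one $j$, namely for $j=j_u$. For every such $j$, we have $w_{f_j}\ge Rw_u$ and $w_u\ge Rw_{l_j}$. Applying Lemma~\ref{le:copy} to the pairs $(f_j,u)$ and $(u,l_j)$ gives $j\le j_u\le j$ and $\varphi_u=g_u(j)$. So the outline determines $\varphi_u$.

The outline also determines a partition of the boundary players into at most $2M+1$ groups, such that the weights in a group differ by a factor of at most $R^2$. Let $v$ be the lightest player of a group. Units are powers of two, so the sum of $\varphi_u$ over the group is a multiple of $\kappa_v$. By \eqref{eq:Q}, it has at most $Q$ possible values. Altogether, $\Phi_{<i}$ takes at most $(N^2+1)^MQ^{2M+1}$ values.

The values of $\Phi$ at the moments when $i$ is selected differ pairwise by at least $\kappa_i/2$. By \eqref{eq:Q}, we have $0\le\Phi-\Phi_{<i}\le(Q-1)\kappa_i$. Thus $i$ is selected at most $2Q$ times for each value of $\Phi_{<i}$. Summing over $i$ gives at most $2N(N^2+1)^MQ^{2M+2}$ iterations.
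\end{proof}

When the strategies have few different lengths, few indices occur and one round is enough.

\begin{theorem}[Particular case]\label{th:particular}
Let $\Gamma$ fulfill Conditions~\ref{con:sym}--\ref{con:lat} with $c_e(x)=a_ex^d$ for all $e$, and let $\sum_{e\in s}a_e$ take at most $\lambda$ values on $\Sigma$. For every $\epsilon\in(0,1)$, a $\frac{\rho_d}{1-\epsilon}$-approximate pure Nash equilibrium can be computed within $Z^{O(d^2\lambda)}$ iterations. In particular, layered single-commodity networks with $c_e(x)=x$ and arbitrary weights admit an FPTAS.
\end{theorem}

\begin{proof}
In the first round, $b_u(s)=w_u^d\sum_{e\in s}a_e$. So $k=d$, and Lemma~\ref{le:count} applies with $M\le\lambda+1$. Run this round up to line~8, and place players $1,\dots,q-1$ on their current strategies. Lemma~\ref{le:placed} covers these players. Let $y_e$ be their load, and place all other players on a strategy minimizing $\sum_{e\in s}c_e(y_e)$. By \eqref{eq:slow} and Lemma~\ref{le:small}, the latency of these other players is at most $\theta$ times this minimum. No deviation gives them a latency below the minimum.
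\end{proof}

In general there are at most $N$ rounds, and Lemma~\ref{le:count} applies to each with $M=J+1$. With \eqref{eq:par} and Lemma~\ref{le:placed}, we obtain Theorem~\ref{th:general}.

\begin{theorem}[General case]\label{th:general}
Let $\Gamma$ fulfill Conditions~\ref{con:sym}--\ref{con:lat}, with arbitrary weights $w_u\ge1$, and let $\epsilon\in(0,1)$. Algorithm~\ref{alg} computes a $\frac{\rho_d}{1-\epsilon}$-approximate pure Nash equilibrium within $Z^{O(d^3\epsilon^{-1}\log Z)}$ iterations, where $Z=2dNEA/\epsilon$.
\end{theorem}

\section{PLS-completeness for one commodity and identical links}\label{sec:hard}

We now take $c_e(x)=x$ on all links. A player will not share a link with a vastly heavier player if she can avoid all such players. So we first reduce to a local search problem in which only agents of comparable weight interact.

\subsection{Graded local search}

\begin{definition}[Graded problems]\label{def:graded}
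A \emph{graded problem} of size $n$ has agents with disjoint nonempty action sets, and at most $n$ actions in total. Each agent $u$ has a \emph{rank} $r(u)\in\{1,\dots,n\}$ and a weight $w_u=G^{r(u)}$, where $G:=24n^2$. An action inherits the rank of its agent. When each agent $u$ chooses an action $\alpha_u$, the objective is
\[
F=\sum_uw_u^2\,\mu(\alpha_u)+\sum_{\{u,v\}:\,u\ne v}w_uw_v\,\mu(\alpha_u,\alpha_v).
\]
Here $\mu(\alpha)$ and $\mu(\alpha,\beta)=\mu(\beta,\alpha)$ are integers in $[0,G^{47}]$, and $\mu(\alpha,\beta)=0$ unless $1\le|r(\alpha)-r(\beta)|\le15$. The task is to find a \emph{local minimum}, that is, a choice of actions at which no single agent can decrease $F$.
\end{definition}

\begin{lemma}\label{le:graded}
Finding a local minimum of a graded problem is PLS-hard.
\end{lemma}

The proof is in Appendix~\ref{app:graded}. Information passes easily from heavy agents to light ones, which simply copy it. The difficulty is to pass it upwards, since a heavy copy of a wrong value would hold its light source in place. We therefore lift a solution through a tower of registers of slowly increasing weight. Each register carries a certificate for the solution, and can stay switched on only if this certificate is correct.

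\subsection{From graded problems to networks}

Lemma~\ref{le:network} realizes every graded problem with identical links. Each action becomes a path, and two paths share $\mu(\alpha,\beta)$ links. Access paths of slightly different lengths sort the players by weight. The proof is in Appendix~\ref{app:network}.

\begin{lemma}\label{le:network}
Given a graded problem of size $n$, one can construct in polynomial time a weighted congestion game on an acyclic single-commodity network with $c_e(x)=x$, and a number $\epsilon_0=n^{-O(1)}$, with the following property. Every $\frac1{1-\epsilon_0}$-approximate pure Nash equilibrium yields a local minimum of the graded problem in polynomial time.
\end{lemma}

The two lemmas combine to give our hardness result.

\begin{theorem}\label{th:hard}
Consider weighted congestion games on acyclic single-commodity networks with $E$ links, all of latency $c_e(x)=x$. Computing a pure Nash equilibrium is PLS-complete. For every fixed $\nu>0$, so is computing a $(1+E^{-\nu})$-approximate pure Nash equilibrium. In particular, these games admit no FPTAS unless $\mathrm{PLS}\subseteq\mathrm{FP}$.
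\end{theorem}

\begin{proof}
These games have a potential function (\citet{FKS}), and best responses are shortest paths. This gives membership in PLS. Lemmas~\ref{le:graded} and \ref{le:network} give hardness for every ratio between $1$ and $\frac1{1-\epsilon_0}$. Subdividing all links into the same number of links multiplies all costs by a common factor. We may therefore assume $E\ge\epsilon_0^{-1/\nu}$ while keeping the size polynomial, and then $1+E^{-\nu}\le\frac1{1-\epsilon_0}$.
\end{proof}

\section{Summary}\label{sec:summary}

For fixed $d$ and $\epsilon$, a common strategy set with a best response oracle and a polynomially bounded coefficient ratio suffice to reach the ratio $\frac{\rho_d}{1-\epsilon}$ in quasi-polynomial time. No bound on the weights is needed. This pair of restrictions nevertheless differs from the two pairs treated by \citet{Ren}. For affine latency functions, each of theirs yields an FPTAS. Ours yields one on layered networks with identical links, but not on all networks unless $\mathrm{PLS}\subseteq\mathrm{FP}$.

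Theorem~\ref{th:hard} needs an error that tends to zero, so it does not show that the factor $\log Z$ in the exponent of Theorem~\ref{th:general} is necessary. We leave open whether polynomial time is possible for each fixed $\epsilon$.

\appendix
\section{Appendices: Mathematical Proofs}

\subsection{Proof of Lemma~\ref{le:end}}\label{app:end}

Fix $u\ge p$, and put
\[
\tc_u(s):=\Phi(s,S_{-u})-\sum_{v\ne u}\varphi_v(\bot,S_{-u}).
\]
Let $s\in\Sigma$. If the interaction terms were not rounded, \eqref{eq:insert} would give
\[
\tc_u(s)=g_u(j_u(s))+\hc_u(s)-w_ub_u(s).
\]
Only terms $I_{e,v}$ with $v\ge u$ depend on the strategy of $u$, and these players have $\kappa_v\le\kappa_u$. So rounding the interaction terms causes an error of at most $NE\kappa_u$. By \eqref{eq:base}, we also have
\[
w_ub_u(s)\le g_u(j_u(s))\le(1+\eta)w_ub_u(s)+\kappa_u\quad\text{and}\quad w_u^{k+1}\le w_ub_u(s)\le\hc_u(s).
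\]
Since $(NE+\frac32)\kappa_u\le\eta w_u^{k+1}$, it follows that
\[
(1-\eta)\hc_u(s)\le\tc_u(s)\le(1+2\eta)\hc_u(s)-\kappa_u/2.
\]
These bounds hold for $s=\bot$ too, as $\tc_u(\bot)=\omega_u$.

Player $u$ has no useful move, so $\tc_u(s_u)<\tc_u(s)+\kappa_u/2$ for every candidate $s$. Hence $\hc_u(s_u)\le\theta\hc_u(s)$ for every candidate. The candidates include $\bot$ and a minimizer of $\hc_u$ over $\Sigma$, which proves the first claim.

For $u=q$, the first claim gives $\hc_q(s)\ge Kw_q^{k_q+1}/2$. Now \eqref{eq:slow} follows from Lemma~\ref{le:h}a and $X_{e,q}+w_q\le y_e+Nw_q$. \hfill$\square$

\subsection{Proof of Lemma~\ref{le:placed}}\label{app:placed}

Let $\ell^*(s)$ be the latency of $u$ in $(s,S^*_{-u})$. By \eqref{eq:par}, it suffices to prove the claim with the factor $\rho_d\theta^3$.

\medskip\noindent\textbf{Case 1: $q>p$.}
Let $\ell(s):=\sum_{e\in s}c_e(X_{e,u}+w_u)$ be the latency that $u$ would have on $s$ in the last state of the round. Lemmas~\ref{le:h}a and \ref{le:end} give
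\begin{equation}\label{eq:ell}
\ell(s_u)\le\rho_d\theta\cdot\min\{\ell(s),\,Kw_u^{k_u}\}\qquad\forall s\in\Sigma.
\end{equation}
If $q=N+1$, then $\ell^*=\ell$ and we are done.

Let $q\le N$, and let $Y_e$ be $w_u$ plus the load on $e$ of the players in $\{1,\dots,q-1\}\setminus\{u\}$. Both $\ell(s)$ and $\ell^*(s)$ lie between $\sum_{e\in s}c_e(Y_e)$ and $\sum_{e\in s}c_e(Y_e+Nw_q)$. As $Y_e\ge y_e$, inequality \eqref{eq:slow} and Lemma~\ref{le:small} show that $\ell(s)$ and $\ell^*(s)$ differ by a factor of at most $\theta$ whenever $\deg s\le k_q$. This applies to $s_u$, because $\deg s_u\le k_u\le k_q$ by \eqref{eq:deg}.

For $\deg s\le k_q$, inequality \eqref{eq:ell} now yields $\ell^*(s_u)\le\rho_d\theta^3\ell^*(s)$. If $\deg s>k_q$, then $k_q<d$, so both $q$ and $u$ are heavy. In that case $\ell^*(s)\ge w_u^{k+1}\ge Kw_u^{k_u}$, and \eqref{eq:ell} yields $\ell^*(s_u)\le\rho_d\theta^2\ell^*(s)$.

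\medskip\noindent\textbf{Case 2: $q=p$.}
Then $u=p$ is placed on a minimizer $s^\circ$ of $b_p$. By the choice of $k$, either $k=d$ or $b_p(s^\circ)<w_p^{k+1}$. In both cases $\deg s^\circ\le k\le k_p$. Inequality \eqref{eq:slow} holds with $y=z$. So Lemmas~\ref{le:small} and \ref{le:h}a give, for every $s\in\Sigma$,
\[
\ell^*(s^\circ)\le\sum_{e\in s^\circ}c_e(z_e+Nw_p)\le\theta\sum_{e\in s^\circ}c_e(z_e)\le\rho_d\theta\,b_p(s^\circ)\le\rho_d\theta\,b_p(s)\le\rho_d\theta\,\ell^*(s).
\]
This proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{le:copy}}\label{app:copy}

If $s_v=\bot$, then $g_u(j_v)=\omega_u$, and the bound on $\varphi_u$ is admissibility. So let $s:=s_v\in\Sigma$ and $S':=(s,S_{-u})$. By \eqref{eq:deg}, we have $\deg s\le k$. Lemma~\ref{le:h}c gives $b_u(s)/w_u^k\le b_v(s)/w_v^k$, and thus $j_u(s)\le j_v$.

We first show that $u$ meets very little load on $s$. Admissibility of $S$ gives
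\[
w_v\sum_{e\in s}h_e(z_e+y_{e,v},w_v)\le\varphi_v(S)+E\kappa_v\le Kw_v^{k+1}+(E+1)\kappa_v\le2Kw_v^{k+1}.
\]
Since $X_{e,u}\le z_e+y_{e,v}+Nw_v$, Lemma~\ref{le:h}d yields $\sum_{e\in s}h_e(X_{e,u},w_v)\le2d(N+1)^dKw_v^k$. Put $\Delta_e:=w_u[h_e(X_{e,u},w_u)-h_e(0,w_u)]$. By Lemma~\ref{le:h}c and $w_v\le w_u/R$,
\begin{equation}\label{eq:Delta}
\sum_{e\in s}\Delta_e\le2d(N+1)^dK\,w_u^kw_v\le\frac{\delta w_u^{k+1}}{4N}\le\frac{\kappa_u}{2N}.
\end{equation}

Next we bound the interaction terms on $s$ after the move. In the state $(\bot,S_{-u})$, each player $i>u$ has $I_{e,i}\le\Delta_e$, because $w_i\le w_u$ and the load that she finds is at most $X_{e,u}$. By \eqref{eq:insert}, inserting $u$ adds at most $\Delta_e$ to $\sum_{i\ge u}I_{e,i}$. With \eqref{eq:Delta}, we obtain
\[
\sum_{e\in s}\sum_{i\ge u}I_{e,i}(S')\le N\sum_{e\in s}\Delta_e\le\kappa_u/2.
\]

The move from $S$ to $S'$ changes no term of a player before $u$, and no index except that of $u$. It raises no interaction term on a resource outside $s$. Therefore
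\[
\Phi(S')-\Phi(S)\le g_u(j_v)-\varphi_u(S)+\kappa_u/2.
\]
Both $g_u(j_v)$ and $\varphi_u(S)$ are multiples of $\kappa_u$. If $\varphi_u(S)>g_u(j_v)$, then the right-hand side is at most $-\kappa_u/2$, and the move to the candidate $s$ is useful. This contradicts the assumption.

The last statement of the lemma follows because $g_u(j_u)\le\varphi_u(S)$ and $g_u$ is strictly increasing. \hfill$\square$

\subsection{Proof of Lemma~\ref{le:graded}}\label{app:graded}

We reduce from \textsc{Iter}, which is PLS-complete (\citet{Mor}, see also \citet{FGHS}). An instance is a Boolean circuit $f$ that maps $\{0,\dots,2^m-1\}$ to itself and has $f(0)>0$. A solution is a number $x$ with $f(x)<x$, or with $f(x)>x$ and $f(f(x))=f(x)$. Call $x$ \emph{valid} if $f(x)>x$. It suffices to find a valid $x$ for which $f(x)$ is not valid, since then $x$ or $f(x)$ is a solution.

We give each agent a \emph{level}. The objective will be a sum of \emph{charges}, each of which depends on one or two agents. The charges involve a number $D$ that is fixed below.

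\medskip\noindent\textbf{Certificates.}
Take a circuit $V$ of fan-in at most two that tests validity. It has a \emph{wire cell} for every input bit and every gate output, with labels $0$ and $1$. The wire cell of the final output has only the label $1$. It also has a \emph{gate cell} for every gate, whose labels are the rows of the gate's truth table. A gate cell and one of its wire cells \emph{conflict} if their labels disagree. A labeling of all cells without conflict is a \emph{certificate}. A number is valid exactly when it is written in the input cells of some certificate.

\medskip\noindent\textbf{Registers.}
For each bit position $i\in\{0,\dots,m-1\}$ there is a \emph{tower} of registers $(i,1),\dots,(i,T_i)$, where $T_i:=T+4i$ and $T$ is chosen below. Register $(i,t)$ consists of the following agents of level $t$:
\begin{itemize}
\item one agent for each cell, whose actions are the labels of the cell and \emph{empty};
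\item one \emph{switch}, whose actions are \emph{on} and \emph{off}.
\end{itemize}
Throughout tower $i$, we remove the label $0$ from input cell $i$. A register is on if its switch is.

Register $(i,T_i)$ is the \emph{top} of tower $i$. Let $z_i=1$ if it is on and $z_i=0$ otherwise, and put $z=\sum_iz_i2^i$. If $z=0$, let $x=0$. Otherwise, let $x$ be the number in the input cells of the top of tower $\min\{i:z_i=1\}$, with empty cells read as $0$.

\medskip\noindent\textbf{Followers.}
A \emph{follower} of level $t$ is an agent with one or two \emph{parents} of level $t+1$. For each parent, we fix a function of the parent's action that has at most four values. An action of the follower is a guess of these values, and each wrong guess is charged $D^t$. The follower \emph{holds} a fixed function of its guess.

When all guesses are right, followers can evaluate any circuit of fan-in two, one layer per level, and chains of followers can pass values down. We add followers that compute the following from the actions of the tops.
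\begin{itemize}
\item[(F1)] For each register $(i,t)$ and each $i'>i$, a follower of level $t+3$ holds $z_{i'}$. This is possible since $T_{i'}\ge t+4$.
\item[(F2)] For each cell, a follower of level $4$ holds the value of this cell in the evaluation of $V$ on $f(x)$. These values are computed from the tops by a circuit of polynomial size. We let $T$ be its depth plus $5$.
\end{itemize}
In every tower $i$, we regard the values held in (F2) as the cells of a register $(i,0)$ that is always on.

\medskip\noindent\textbf{Charges of a register $(i,t)$ with $t\ge1$.}
\begin{itemize}
\item[(C1)] $2D^{t+2}$ for each conflicting pair of nonempty cells, and for each nonempty input cell $i'>i$ that disagrees with its follower in (F1).
\item[(C2)] $D^{t+2}$ for each empty cell, if the switch is on.
\item[(C3)] $D^t$ for each empty cell, and $D^t$ if the switch is off.
\item[(C4)] For each nonempty cell, $2D^t$ if it differs from the same cell of register $(i,t-1)$, and a further $2D^t$ if register $(i,t-1)$ is off.
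\end{itemize}

\noindent\textbf{The problem is graded.}
An agent of level $t$ gets the rank $4t$, $4t+1$, $4t+2$ or $4t+3$, according to whether it is a wire cell, a gate cell, a switch or a follower. Two agents that share a charge have different ranks. Their levels differ by at most $3$, so their ranks differ by at most $15$.

Let $n$ be a polynomial bound on the ranks and on the numbers of actions and charges. None of these depends on $D$. Put $G=24n^2$ and $D=G^8$. Every charge equals $D^\tau$ or $2D^\tau$ for some $\tau$, and its agents have levels in $[\tau-2,\tau+3]$. If these agents are $u$ and $v$, where possibly $u=v$, then
\[
8\tau-16\le r(u)+r(v)\le8\tau+30.
\]
So $G^{30}$ times the charge equals $w_uw_v$ times an integer of size at most $2G^{46}$. As there are at most $n$ charges, $G^{30}$ times their sum has the form required by Definition~\ref{def:graded}.

\medskip
We now consider a local minimum. We repeatedly use that there are at most $n$ charges and that $2n<D$.

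\medskip\noindent\textbf{Step 1: all followers guess right.}
A follower of level $t$ saves at least $D^t$ by correcting its guesses. Every other charge that involves it is at most $2D^{t-1}$, so these sum to less than $D^t$.

\medskip\noindent\textbf{Step 2: no charge (C1) or (C2) is incurred.}
Consider an agent in a register of level $t\ge1$. Apart from (C1) and (C2), every charge that involves it is at most $2D^{t+1}$, so these sum to less than $D^{t+2}$. A cell that incurs (C1) would gain by becoming empty, since it saves at least $2D^{t+2}$ and creates at most one charge (C2). A switch that incurs (C2) would gain by turning off.

Call a certificate \emph{suitable} for tower $i$ if its input bit $i$ is $1$ and its input bits $i'>i$ equal $z_{i'}$. By Steps 1 and 2, every register $(i,t)$ with $t\ge1$ that is on contains a suitable certificate. If $z\ne0$, it follows that $x$ is valid and agrees with $z$ from the lowest $1$-bit of $z$ upwards. If $z=0$, then $x=0$ is valid by assumption. In both cases, $x$ is valid and $x\ge z$.

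\medskip\noindent\textbf{Step 3: $f(x)$ is not valid.}
Suppose that it is. We have $f(x)>x\ge z$. Let $i$ be the highest position in which $f(x)$ and $z$ differ. Then $z_i=0$, and register $(i,0)$ contains a certificate that is suitable for tower $i$. Let $(i,t-1)$ be the highest register of this tower that is on. Then $1\le t\le T_i$, this register contains a suitable certificate, and the registers $(i,t),\dots,(i,T_i)$ are off.

Consider a register $(i,t')$ with $t'\ge t$, and assume that all cells above it in the tower are empty. Then its agents affect no charge (C4) of the next register. The follower charges that they affect sum to less than $D^{t'}$. So a cell of $(i,t')$ that incurs (C4) would gain by becoming empty: it saves at least $2D^{t'}$, pays $D^{t'}$ in (C3), and pays nothing in (C2). Hence no cell of $(i,t')$ incurs (C4).

If $t'>t$, then register $(i,t'-1)$ is off, so this means that all cells of $(i,t')$ are empty. By induction from the top, all cells above register $(i,t)$ are therefore empty. The case $t'=t$ then shows that every nonempty cell of $(i,t)$ agrees with the certificate in $(i,t-1)$.

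An empty cell of $(i,t)$ could now take its label from this certificate. This creates no charge (C1) or (C4), saves $D^t$ in (C3), and costs less than $D^t$ in follower charges. So no cell of $(i,t)$ is empty. But then the switch of $(i,t)$ gains by turning on, as it saves $D^t$, creates no charge (C2), and pays less than $D^t$ in follower charges. This contradicts local minimality.

Thus every local minimum yields a valid $x$ for which $f(x)$ is not valid. \hfill$\square$

\subsection{Proof of Lemma~\ref{le:network}}\label{app:network}

Number the actions $1,\dots,P$ in order of nondecreasing rank, and put
\[
\Pi=G^{48},\quad H=G^{65},\quad L=H(P+1)(n+1),\quad\Lambda=2(L+H),\quad\epsilon_0=\frac1{12n\Lambda G^{15}}.
\]
The \emph{length} of a path is its number of links. A \emph{bundle} of length $\ell$ consists of $n$ internally disjoint parallel paths of length $\ell$. For each agent $u$, there is a player of weight $w_u$ and rank $r(u)$. There are at most $n$ players, so each player finds in every bundle a path that no other player uses.

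\medskip\noindent\textbf{The network.}
There is a node $\mathit{in}_u$ for each agent $u$, and a node $\mathit{out}_r$ for each occurring rank $r$. For each agent $u$, we add an \emph{entrance} from the origin to $\mathit{in}_u$, and an \emph{exit} from $\mathit{out}_{r(u)}$ to the destination. Both are single paths of length $\Lambda(3n-r(u))$, and we give them the rank $r(u)$.

Each action $\alpha$ of $u$ becomes a \emph{lane} from $\mathit{in}_u$ to $\mathit{out}_{r(u)}$. In (row, column) coordinates, the lane moves in unit steps along the four legs
\[
(0,0)\to(\alpha,0)\to(\alpha,\alpha)\to(P+1,\alpha)\to(P+1,P+1).
\]
Each horizontal step is a bundle of length $H\,r(\alpha)$, and each vertical step is a bundle of length $H(n+1-r(\alpha))$.

Lanes have their own inner vertices, with one exception. For $\alpha<\beta$, both lanes pass the point $(\beta,\alpha)$. If $\mu(\alpha,\beta)>0$, we replace their two vertices at this point by one common path of length $\mu(\alpha,\beta)$, called a \emph{crossing}. Note that only lanes of different ranks cross.

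Finally, we lengthen the first bundle of lane $\alpha$ by $\Pi+\mu(\alpha)-\sum_\beta\mu(\alpha,\beta)\ge0$. Then lane $\alpha$ has length $L+\Pi+\mu(\alpha)$, and at most $\Pi$ of its links lie in crossings. The network is acyclic and has polynomial size.

\medskip\noindent\textbf{Step 1: a path from $\mathit{in}_u$ to $\mathit{out}_{r(u)}$ that does not follow a single lane has length at least $L+H$.}
Put $r=r(u)$. The path starts with the first leg of a lane $\alpha$ and ends with the last leg of a lane $\alpha'$, both of rank $r$. In between, it moves monotonically from $(\alpha,0)$ to $(P+1,\alpha')$ along second and third legs.

A horizontal step on the second leg of a lane $\beta$ lies in row $\beta\ge\alpha$. So $r(\beta)\ge r$, and the step has length at least $Hr$. A vertical step on the third leg of a lane $\beta$ lies in column $\beta\le\alpha'$. So $r(\beta)\le r$, and the step has length at least $H(n+1-r)$.

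The whole path has $P+1$ steps in each direction, so these lower bounds sum to $L$. The step after the first change of lanes belongs to a lane of rank different from $r$. It exceeds its bound by at least $H$.

\medskip
Now fix a $\frac1{1-\epsilon_0}$-approximate pure Nash equilibrium.

\medskip\noindent\textbf{Step 2: the players of each rank $r$ use the entrances and the exits of rank $r$ bijectively, and each of them follows a single lane.}
We use downward induction on $r$. Consider a player of rank $r$ and weight $w$.

Heavier players follow lanes of their own rank. So every player on a crossing of a lane of rank $r$ has weight at most $G^{15}w$. By taking unused paths in the bundles, our player can therefore traverse any lane of rank $r$ with latency at most
\begin{equation}\label{eq:lane}
w\big(L+2\Pi+nG^{15}\Pi\big)\le w(L+H-1)<w\Lambda/2.
\end{equation}

Some entrance and some exit of rank $r$ are used by no other player of rank at least $r$. Lighter players add at most $6n\Lambda\cdot nw/G=w\Lambda/4$ to the latency of these two paths. So her best latency $\ell^*$ satisfies
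\[
\ell^*\le w\Lambda\big(6n-2r+\tfrac34\big)<6n\Lambda w.
\]
Her actual latency is at most $\ell^*/(1-\epsilon_0)\le\ell^*+2\epsilon_0\ell^*$. Hence
\begin{equation}\label{eq:gain}
\text{no deviation lowers her latency by }wG^{-15}\text{ or more},
\end{equation}
and her latency is less than $w\Lambda(6n-2r+1)$.

All entrances and exits have length at least $2n\Lambda$. If she shared one of them with a player of rank at least $r$, her latency would be at least $6n\Lambda w$, which is too large. By induction, this also excludes all entrances and exits of rank greater than $r$. If she used one of rank less than $r$, her latency would then be at least $w\Lambda(6n-2r+1)$, which is again too large. This proves the claim about entrances and exits.

If she did not follow a single lane, then Step 1 and \eqref{eq:lane} would let her save at least $w$ while keeping her entrance and exit. This contradicts \eqref{eq:gain}.

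\medskip\noindent\textbf{Step 3: the lanes in use form a local minimum.}
Identify each player with the agent $u$ whose entrance she uses. She has weight $w_u$ and follows a lane $\alpha_u$ of $u$. If she takes a lane $\alpha$ of $u$ and keeps her entrance and exit, then her latency is
\[
w_u\,\mu(\alpha)+\sum_{v\ne u}w_v\,\mu(\alpha,\alpha_v)
\]
plus a term that does not depend on $\alpha$. So a change of lanes changes her cost and the objective $F$ by the same amount. The displayed expression is an integer multiple of $w_uG^{-15}$, because $\mu(\alpha,\alpha_v)=0$ when $r(v)<r(u)-15$. By \eqref{eq:gain}, no change of lanes lowers it. Hence $(\alpha_u)_u$ is a local minimum of $F$. \hfill$\square$

\end{document}
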